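# How random can one pass be? $k$-wise independent shuffles, tall caches and the girth conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshani et al. (2026) showed that $N$ elements, stored in blocks of size $B$, can be shuffled 2-wise independently with $O(N/B)$ I/Os when the cache has size $M=\Omega(B^2)$. We ask how much independence is possible in a *single pass*, which reads and writes the data once. The answer is governed by girth. As $N\to\infty$, exact $k$-wise independence takes $1+o(1)$ passes if some bipartite graph with at most $M$ edges and girth above $k$ has average degree at least $4B$. If all such graphs have average degree $o(B)$, it takes $2-o(1)$ passes, and $2+o(1)$ always suffice. Thus the one-pass threshold is $M=\Theta(B^2)$ for $k=2,3$, $\Theta(B^3)$ for $k=4,5$, and $\Theta(B^4)$ for $k=6,7$. The pattern continues for all $k$ if and only if the Erdős girth conjecture is true. For almost $k$-wise independence, girth $2s$ gives $k$ of order $N^{1-1/s}/B$ in one pass, and a better exponent requires larger girth.

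## 1. Introduction

Stochastic Gradient Descent can converge faster when the training set is reshuffled before each epoch (HaoChen & Sra, 2019). On large datasets, the price of a reshuffle is data movement. In the I/O model (Aggarwal & Vitter, 1988), $N$ elements travel in blocks of size $B$ between a disk and a cache of size $M$. A uniform shuffle then costs $\Theta(\min\{N,\frac NB\log_{M/B}\frac NB\})$ transfers.

Afshani et al. (2026) proposed to settle for $k$-wise independence, which asks only that every $k$ elements land in uniformly random positions. They gave two algorithms with $O(N/B)$ I/Os for a tall cache, $M=\Omega(B^2)$. The first is exactly 2-wise independent and loads each element up to four times. The second, IO SHUFFLE, makes two rounds of $B\times B$ matrix transpositions and is almost $k$-wise independent with error $O(k^2B^2/N)$.

A shuffle is paid for in every epoch, so its leading constant matters. The least it can cost is one *pass*, namely $N/B$ reads and $N/B$ writes. This leads to our question:

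> *How much independence can be generated in one pass, and how tall must the cache be?*

**Our contribution.** A transposition sends one element from each of $B$ input blocks to each of $B$ output blocks. It therefore routes the elements along the edges of $K_{B,B}$. We show that its independence is limited by the 4-cycles of this graph, and that any shuffle cheaper than two passes has the same kind of limitation.

For $s\ge2$, let $D_s(M)$ be the largest average degree of a bipartite graph with at most $M$ edges and girth at least $2s$. We obtain the following for $M\ge B^2$.

- **One-pass exact $k$-wise permutations.** If $D_s(M)\ge4B$, our algorithm CAGE SHUFFLE is exactly $(2s-1)$-wise independent and uses $2N/B+B^{O(s)}$ expected I/Os. Without this condition it uses $4N/B+B^{O(s)}$.
- **One-pass almost $k$-wise permutations.** For $k\le N/(128B^2\log N)$, the same algorithm has error $O(kB^2/N)+N\cdot O(kB/N)^s$. In this range, one round of IO SHUFFLE already meets the bound previously proved for two, and two rounds have error $O(kB^2/N)$.
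- **Lower bounds.** Exact $(2s-2)$-wise independence requires $2/(1+3D_s(M)/B)-o(1)$ passes. If $D_{s+1}(M)\ll B$, almost $k$-wise independence for $k\gg N^{1-1/s}$ also requires nearly two passes.

| Exact independence | Cache threshold for one pass | Routing graph | Almost $k$-wise up to order |
|---|---|---|---|
| 2, 3 | $\Theta(B^2)$ | $K_{B,B}$ | $N^{1/2}/B$ |
| 4, 5 | $\Theta(B^3)$ | projective plane | $N^{2/3}/B$ |
| 6, 7 | $\Theta(B^4)$ | generalized quadrangle | $N^{3/4}/B$ |
| 10, 11 | $\Theta(B^6)$ | generalized hexagon | $N^{5/6}/B$ |
| $2s-2$, $2s-1$ | $\Theta(B^s)$ iff the girth conjecture holds for girth $2s$ | girth $2s$ | $N^{1-1/s}/B$ |

*Table 1.* What one pass achieves when $N$ is large.

The costs count transfers of data only. The additive term $B^{O(s)}$ is negligible once $N\ge B^{Cs}$ for a suitable constant $C$.

Section 2 sets up block graphs and reviews related work. Sections 3 and 4 treat exact and almost independence. Section 5 contains the lower bounds and the equivalence with the girth conjecture, and Section 6 lists open problems. The longer proofs are in the appendices.

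## 2. Preliminaries

Assume that $B\ge2$ divides $N$ and that $M\ge B^2$. Put $n=N/B$ and $(x)_j=x(x-1)\cdots(x-j+1)$. Logarithms are in base 2.

We use the indivisibility model, in which elements are atomic. A read copies one block into the cache, a write copies at most $B$ cached elements to one block, and cached elements may be discarded. Computing the schedule of transfers, which does not depend on the data, is free. The input occupies $n$ blocks, and the output must be written to $n$ other blocks. We say that an algorithm with $2tn$ I/Os makes $t$ *passes*.

### 2.1. $k$-wise independence and block graphs

**Definition 2.1.** A random permutation $\pi$ of $[N]$ is *almost $k$-wise independent with error $\varepsilon$* if, for every tuple $S$ of $k$ distinct elements, the law of $\pi(S)$ is within $\ell_1$ distance $\varepsilon$ of the uniform law on such tuples. It is (exactly) *$k$-wise independent* if $\varepsilon=0$.

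Our graphs are bipartite multigraphs with an input side and an output side, unless stated otherwise. Two parallel edges form a cycle of length 2. We write $v(F)$ and $e(F)$ for the numbers of vertices and edges, and $c_\ell(F)$ for the number of cycles of length $2\ell$. An *embedding* is a side-preserving homomorphism that is injective on vertices and on edges. The number of embeddings of $F$ in $G$ is $\operatorname{emb}(F,G)$.

**Definition 2.2.** The *block graph* $G_\pi$ has one vertex per input or output block. Each element gives an edge from its input block to its output block. The *pattern* $\Gamma(S,I)$ is the subgraph formed by the edges of $S$ when $\pi(S)=I$.

The block graphs are exactly the $B$-regular graphs with $n$ vertices per side. Given such a $G$, fix $g$ with $G_g=G$. Let $\mu^G$ be the law of $h'gh$, where $h$ and $h'$ are independent and uniform among the permutations that map blocks to blocks. The block graph of $h'gh$ is isomorphic to $G$. Throughout, $\sigma$ denotes a uniform permutation, so $\mathbb E\,\mu^{G_\sigma}$ is the uniform law.

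**Lemma 2.1.** *If $\Gamma=\Gamma(S,I)$ has $a$ input and $b$ output vertices, then*
$$\Pr_{\pi\sim\mu^G}[\pi(S)=I]=\frac{\operatorname{emb}(\Gamma,G)}{(n)_a(n)_b\prod_{x\in V(\Gamma)}(B)_{\deg x}}.\tag{1}$$
*If $F$ has no isolated vertices and $v(F)\le e(F)$, then*
$$\mathbb E\operatorname{emb}(F,G_\sigma)\le(3B)^{e(F)}.\tag{2}$$
*In particular, $\mathbb E\,c_\ell(G_\sigma)\le(3B)^{2\ell}$.*

*Proof.* The denominator of (1) counts the equally likely pairs $(h(S),h'^{-1}(I))$. The pairs with $g(h(S))=h'^{-1}(I)$ correspond to the embeddings of $\Gamma$.

For (2), we may assume that $F$ is a pattern, since otherwise it has no embedding. Let $j=e(F)$. Averaging (1) over $G_\sigma$ gives $\mathbb E\operatorname{emb}(F,G_\sigma)\le n^jB^{2j}/(N)_j$, and $(N)_j\ge(N/3)^j$. $\square$

The next lemma relates $D_s$ to regular graphs. Its first part is the Moore bound. Its second uses the divisibility argument of Alon et al. (1984).

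**Lemma 2.2.** *We have $D_s(M)\le4M^{1/s}$. If $D_s(M)\ge4B$, then some $B$-regular bipartite graph of girth at least $2s$ has at most $M$ edges.*

*Proof.* A graph of average degree $D$ has a subgraph of minimum degree at least $D/2$. If the girth is at least $2s$, the paths of length $s$ from one vertex have distinct last edges. Hence $D\le2M^{1/s}+2$.

For the second part, let $q\in[B,2B)$ be a power of two. Olson (1969) proved that, for a prime power $q$, any sequence of more than $v(q-1)$ vectors in $\mathbb Z_q^v$ has a nonempty subsequence with sum zero. Our graph has $v$ vertices and at least $2Bv$ edges. Applying the theorem to the incidence vectors of its edges gives a nonempty subgraph with all degrees divisible by $q$.

Split each vertex of this subgraph into vertices of degree $q$, which cannot lower the girth. Then delete $q-B$ perfect matchings. $\square$

### 2.2. Related Work

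**Permutations.** The closest work is Afshani et al. (2026), described above. CORGIPILE (Xu et al., 2024) scans the data once and shuffles each cache load uniformly, which leaves too many pairs from the same block together. When $N$ and $B$ are powers of two, the affine maps over $\mathbb F_2$ are 3-wise independent, and Cormen et al. (1998) perform them with $O(N/B)$ I/Os under a tall cache. We know of no published construction with linear cost that is exactly 4-wise independent. Other work on $k$-wise independent permutations mainly minimizes the size of the sample space (Kaplan et al., 2009; Alon & Lovett, 2012; Kuperberg et al., 2012).

**Girth.** The girth conjecture (Erdős, 1964) asserts that there are $v$-vertex graphs of girth at least $2s$ with $\Omega(v^{1+1/(s-1)})$ edges. Equivalently, $D_s(M)=\Omega(M^{1/s})$. It is trivial for $s=2$, and it holds for $s=3,4,6$ by projective planes and generalized polygons (Benson, 1966). To our knowledge all other cases are open. For each fixed $s\ge3$, the graphs of Lazebnik et al. (1995) reach degree $B$ with $O(B^{3(s-1)/2})$ edges. The conjecture is usually a source of lower bounds (Thorup & Zwick, 2005), whereas here it is equivalent to the existence of an algorithm.

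**Subgraph counts.** Reducing subgraph counts to structures of minimum degree two is a classical idea; see Beezer (2001). Davies et al. (2021) compare numbers of matchings in regular graphs through a cluster expansion in the style of Pulvirenti & Tsagkarogiannis (2012). Appendix A carries that idea from matchings to random forests.

## 3. One-pass exact $k$-wise permutations

Fix $s\ge2$. Let $\Lambda$ be a smallest $B$-regular bipartite graph of girth at least $2s$, a *cage*. It has $\nu$ vertices per side and $\lambda=\nu B$ edges. Erdős & Sachs (1963) give $B$-regular graphs of girth at least $2s$ on $B^{O(s)}$ vertices. Taking bipartite double covers shows that $\lambda=B^{O(s)}$.

If $\lambda\le M$, we can read $\nu$ blocks, route their elements along $\Lambda$, and write $\nu$ blocks. For $s=2$ this is a transposition. For $s=3$, a graph of nearly minimum size is easy to describe. Take a prime $q\in[B,2B)$, index the blocks by $[B]\times\mathbb Z_q$, and send element $j$ of block $(x,y)$ to block $(j,jx-y)$.

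Disjoint copies of $\Lambda$ do not give exact independence, because $G_\sigma$ has a few short cycles and they have none. Algorithm 1 transplants these cycles into a graph that otherwise consists of cages. Call a graph *leafless* if every vertex has degree at least two. The empty graph counts as leafless.

---

**Algorithm 1** CAGE SHUFFLE

1. Draw a uniform permutation $\sigma$ of the indices, without moving data. Let $K$ be the union of the leafless subgraphs of $G_\sigma$ with fewer than $2s$ edges.
2. Let $a$ be the least integer congruent to $n$ modulo $\nu$ that is at least the size of each side of $K$. Pad $K$ with isolated vertices to a graph $K^+$ with $a$ vertices per side. Put $f=aB-e(K)$.
3. If $f>(n-a)/\nu$, set $G=G_\sigma$ and go to Step 6.
4. Let $G$ be the disjoint union of $K^+$ and $(n-a)/\nu$ copies of $\Lambda$. List the input vertices of $K^+$ as $x_1,\dots,x_f$, repeating each vertex $x$ exactly $B-\deg x$ times. List the output vertices $y_1,\dots,y_f$ likewise.
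5. For each $i\le f$, delete an edge $u_iv_i$ from the $i$-th copy, where $u_i$ is its input end. Add the edges $x_iv_i$ and $u_iy_i$.
6. Draw $\pi\sim\mu^G$ and move the data according to $\pi$.

---

Note that $a\le n$ and that $G$ is $B$-regular with $n$ vertices per side. We first show that only leafless subgraphs matter.

**Lemma 3.1.** *Let $G,G'$ be $B$-regular with $n$ vertices per side. If $\operatorname{emb}(F,G)=\operatorname{emb}(F,G')$ for all leafless $F$ with at most $k$ edges, then the same holds for all $F$ with at most $k$ edges.*

*Proof.* Induct on $v(F)$. We may assume that all degrees in $F$ are at most $B$. If $x$ is isolated, then $\operatorname{emb}(F,G)=(n-j)\operatorname{emb}(F-x,G)$, where $j$ counts the other vertices on the side of $x$.

Suppose $x$ is a leaf with neighbor $y$. Choose an embedding of $F-x$ and an unused edge at the image of $y$. The other end of that edge is either a new vertex or the image of some vertex $z$ of $F-x$ on the side of $x$. Hence
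$$(B-\deg_{F-x}y)\operatorname{emb}(F-x,G)=\operatorname{emb}(F,G)+\sum_z\operatorname{emb}(F-x+yz,G).$$
Every graph here other than $F$ has fewer vertices than $F$ and no more edges. The same identities hold for $G'$, which completes the induction. $\square$

**Lemma 3.2.** *Let $G$ be built in Steps 4–5. A leafless subgraph $L$ of $G$ that is not contained in $K$ has at least $2s$ edges, and it contains a path of $2s-1$ edges inside one copy of $\Lambda$.*

*Proof.* The graph $L$ has a vertex in some copy, say the $i$-th. Let $L'$ be its part inside that copy. If $L'$ contains a cycle, both claims follow from the girth of $\Lambda$.

Otherwise $L'$ is a nonempty forest, so the copy must have been altered in Step 5. Only $u_i$ and $v_i$ can have degree below two in $L'$, and neither can be isolated in $L'$. So $L'$ is a path from $u_i$ to $v_i$. Together with the deleted edge it forms a cycle of $\Lambda$, so it has at least $2s-1$ edges. The graph $L$ also contains the two added edges. $\square$

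**Theorem 3.1.** *CAGE SHUFFLE is exactly $(2s-1)$-wise independent. Its expected cost is*

1. *$2N/B+B^{O(s)}$ if $\lambda\le M$, and in particular if $D_s(M)\ge4B$;*
2. *$4N/B+B^{O(s)}$ for every $M\ge B^2$.*

*Proof.* **Independence.** Let $F$ be leafless with fewer than $2s$ edges. By Lemma 3.2 and the definition of $K$,
$$\operatorname{emb}(F,G)=\operatorname{emb}(F,K)=\operatorname{emb}(F,G_\sigma).$$
By Lemma 3.1 and (1), the laws $\mu^G$ and $\mu^{G_\sigma}$ have the same marginals on $(2s-1)$-tuples. This holds for every $\sigma$, and averaging over $\sigma$ gives the uniform marginals.

**Size of $K$.** In a leafless graph, every vertex lies on a cycle or on a path joining two disjoint cycles. Indeed, if a vertex is on no cycle, then its edges are bridges and there is a cycle beyond each of them.

So every vertex of $K$ lies in a cycle, or in two cycles joined by a path, with fewer than $2s$ edges in total. There are at most $(2s)^3$ such shapes, and (2) applies to each. Hence $\mathbb E\,v(K)\le(2s)^4(3B)^{2s}$.

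**Cost.** Call an element *irregular* if its edge is not in an unaltered copy of $\Lambda$. There are at most $aB+f\lambda$ irregular elements. This also holds when Step 3 sets $G=G_\sigma$, since then $N=aB+\lambda(n-a)/\nu<aB+f\lambda$. As $f\le aB$ and $a\le v(K)+\nu$, their expected number is $B^{O(s)}$. They fill whole input and output blocks, and we move them with at most two I/Os each.

If $\lambda\le M$, each unaltered copy takes $\nu$ reads and $\nu$ writes. With Lemma 2.2, this proves part 1.

For part 2, process the unaltered copies $B$ at a time, treating the fewer than $B$ leftover copies as irregular. For each input vertex of $\Lambda$, read its $B$ blocks, one from each copy. Write one temporary block per edge at that vertex, holding the $B$ copies of the edge. Then, for each output vertex of $\Lambda$, read the temporary blocks of its $B$ edges and write its $B$ output blocks. This needs a cache of size $B^2$ and two passes. $\square$

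## 4. One-pass almost $k$-wise permutations

When $k$ is large, a pattern is typically a forest with many small components. We show that such a forest embeds almost equally often in all regular graphs with few short cycles. This gives a general error bound.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $G$ be a random $B$-regular graph with $n$ vertices per side, drawn from any distribution, and let*
$$k\le\frac{N}{128B^2\log N}.\tag{3}$$
*Then $\pi\sim\mu^G$ is almost $k$-wise independent with error at most*
$$\frac{CkB^2}{N}+\sum_{\ell\ge1}\mathbb E[c_\ell(G)]\Big(\frac{Ck}{N}\Big)^{\ell}.$$

*Proof.* See Appendix A. $\square$

**Theorem 4.2.** *Under (3), CAGE SHUFFLE is almost $k$-wise independent with error at most $C'kB^2/N+N(C'kB/N)^s$, for an absolute constant $C'$.*

*Proof.* By (2), the cycles inherited from $G_\sigma$ contribute at most $(3B)^{2\ell}$ to $\mathbb E\,c_\ell(G)$.

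By Lemma 3.2, any other cycle has length $2\ell\ge2s$. It also contains a path of $s-1$ edges that lies in one copy of $\Lambda$ and ends at an input vertex. The rest of the cycle determines this path, because two vertices of $\Lambda$ are joined by at most one path of length $s-1$. So there are at most $nB^{2\ell-s+1}=NB^{2\ell-s}$ such cycles.

Insert both counts in Theorem 4.1. We may assume $9CkB^2/N\le1/2$, since the error never exceeds 2. Both series are then at most twice their first terms. $\square$

If exactness is not needed, take $K$ empty instead of running Step 1. The bound of Theorem 4.2 still holds. When $s=2$ and $B^2$ divides $N$, the result is one round of IO SHUFFLE followed by its final block permutation, and the error is $O(k^2B^2/N)$. The second round gains a further factor of $k$.

**Corollary 4.3.** *If $B^2$ divides $N$ and (3) holds, the two-round IO SHUFFLE has error $O(kB^2/N)$.*

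*Proof.* See Appendix A. $\square$

## 5. The Necessity of a Taller Cache

An algorithm making fewer than $2-\delta$ passes must carry a constant fraction of the elements straight from input to output. The cache forces these elements to form small dense graphs, which contain short cycles unless $D_s(M)$ is large.

**Lemma 5.1.** *If an execution with $T$ I/Os produces $\pi$, then $G_\pi$ contains $Y$ edge-disjoint cycles of length less than $2s$, where*
$$\big(B+3D_s(M)\big)\,T\ge4N-4M-4sY.$$

*Proof.* See Appendix B. $\square$

**Theorem 5.1.** *Every exactly $(2s-2)$-wise independent shuffle has expected cost at least*
$$\frac{4N-4M-8s(3B)^{2s-2}}{B+3D_s(M)}.$$
*Consequently, if $2-\delta+o(1)$ expected passes suffice as $N\to\infty$, then $D_s(M)\ge\delta B/6$ and $M\ge(\delta B/24)^s$.*

*Proof.* Whether $2\ell$ given elements form a cycle depends only on their positions. So for $\ell<s$ we have $\mathbb E\,c_\ell(G_\pi)=\mathbb E\,c_\ell(G_\sigma)$, and (2) gives $\mathbb E\,Y\le2(3B)^{2s-2}$. Now take expectations in Lemma 5.1.

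In the limit, the number of passes is at least $2/(1+3D_s(M)/B)\ge2-6D_s(M)/B$. The bound on $M$ follows from Lemma 2.2. $\square$

**Corollary 5.2.** *For each $s\ge2$ the following are equivalent, with passes counted in expectation as $N\to\infty$.*

1. *The girth conjecture holds for girth $2s$, that is, $D_s(M)=\Omega(M^{1/s})$.*
2. *For some $C$ and all $B$, a cache of size $CB^s$ allows exact $(2s-1)$-wise independence in $1+o(1)$ passes.*
3. *For some $C,\delta>0$ and all $B$, a cache of size $CB^s$ allows exact $(2s-2)$-wise independence in $2-\delta+o(1)$ passes.*

*Proof.* Statement 1 gives $D_s(CB^s)\ge4B$ for large $C$, so Theorem 3.1 gives statement 2. Statement 2 implies statement 3. Statement 3 and Theorem 5.1 give $D_s(CB^s)\ge\delta B/6$ for all $B$. Since $D_s$ is nondecreasing, statement 1 follows. $\square$

The same cycles limit approximate independence.

**Theorem 5.3.** *Fix $B,M,s$ and $\delta\in(0,1)$ with $D_{s+1}(M)\le\delta B/12$. This holds, for example, if $M\le(\delta B/48)^{s+1}$. Let $N\to\infty$ with $k/N^{1-1/s}\to\infty$. A shuffle that makes at most $2-\delta$ passes with probability at least $q$ has $k$-wise error at least $2q-o(1)$.*

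*Proof.* See Appendix B. $\square$

Suppose that $B$ and $M$ satisfy both this hypothesis and $\lambda\le M$. Then the best error achievable with $1+o(1)$ expected passes tends to 0 for $k\ll N^{1-1/s}$. It tends to the maximum value 2 for $k\gg N^{1-1/s}$.

## 6. Conclusion and Future Work

The condition $M\ge B^2$ is the first level of a hierarchy, and matrix transposition is the cage for that level. We have characterized every level, up to a constant factor in $B$, by the extremal function $D_s$. We have not determined that function. The first open case, whether 8-wise independence is possible in one pass with $M=O(B^5)$, is the girth conjecture for girth 10.

It also remains open whether the cost in Theorem 3.1 can be made worst-case, and whether two passes can give exact independence far beyond the order $\log_BN$ obtained here.

## A. Omitted proofs from Section 4

We use Cayley's formula in its weighted form:
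$$\sum_{\text{trees }\tau\text{ on }W}\ \prod_{ij\in\tau}x_ix_j=\Big(\prod_{i\in W}x_i\Big)\Big(\sum_{i\in W}x_i\Big)^{|W|-2}.\tag{4}$$

*Proof of Theorem 4.1.* Fix a $k$-tuple $S$ and two block graphs $G,G'$. We compare the laws of $\pi(S)$ under $\mu^G$ and $\mu^{G'}$. At the end we average over $G$ and $G'=G_\sigma$. Put $\theta=kB/n=kB^2/N$, so that $\theta\le1/(128\log N)$ and $k\le n/2$.

An *immersion* is a side-preserving homomorphism that is injective on the edges at each vertex. A uniform immersion of a tree can be grown from any root. Place the root uniformly on its side, and then repeatedly choose distinct unused edges uniformly. Hence the number of immersions of a forest $\Gamma$ is the same in $G$ and $G'$. Let $Q_G(\Gamma)$ be the probability that a uniform immersion is injective. By (1), an outcome with pattern $\Gamma$ has probabilities proportional to $Q_G(\Gamma)$ and $Q_{G'}(\Gamma)$, with the same factor.

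A uniform immersion of a path with $2\ell$ edges traces a cycle with probability
$$\kappa_\ell(G)=\frac{2\ell\,c_\ell(G)}{nB(B-1)^{2\ell-1}}\le\frac{8^\ell c_\ell(G)}{2nB^{2\ell}}.\tag{5}$$

Call a pattern *good* if it is a forest and each component has at most $\log N$ input vertices. Steps 1–3 concern a fixed good pattern $\Gamma$ with components $T_1,\dots,T_c$. It has at most $2k$ vertices, and each component has at most $V=2B\log N$. For nonempty $A\subseteq[c]$, let $v(A)$ and $a(A)$ count the vertices and the input vertices of the components in $A$.

**Step 1: expansion.** Immerse the components independently. Let $O_A$ be the graph on $A$ that joins two components when their images share a vertex. Let $u(O_A)$ be the sum of $(-1)^{e(O)}$ over the connected spanning subgraphs $O$ of $O_A$. Define
$$w_G(A)=\mathbb E\big[u(O_A)\,\mathbf 1\{\text{each }T_i,\ i\in A,\text{ is mapped injectively}\}\big].$$
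Expanding $\prod_{i<j}(1-\mathbf 1\{T_i,T_j\text{ overlap}\})$ and grouping by connected components gives
$$Q_G(\Gamma)=\sum_{\text{partitions }\mathcal P\text{ of }[c]}\ \prod_{A\in\mathcal P}w_G(A).\tag{6}$$

A *gluing* of $A$ is a set of $|A|-1$ pairs of same-side vertices that connects the components in $A$ in a tree structure. It is *satisfied* if each pair has a common image. Placing the components one at a time shows that this has probability $n^{1-|A|}$. By (4), the number $g(A)$ of gluings is at most $v(A)^{|A|-2}\prod_{i\in A}v(T_i)$.

The tree inequality of Penrose (1967), which also follows by deletion and contraction, states that $|u(O_A)|$ is at most the number of spanning trees of $O_A$. This is at most the number $J$ of satisfied gluings. Therefore $|w_G(A)|\le n^{1-|A|}g(A)$. For every $j$ and every $t\ge2$ we get
$$\sum_{A\ni j,\ |A|=t}|w_G(A)|\le\Big(\frac{2kV}{n}\Big)^{t-1}\frac{t^{t-2}}{(t-1)!}\le(4\mathrm e\,\theta\log N)^{t-1}\le10^{1-t}.\tag{7}$$

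**Step 2: the weights differ only through cycles.** Let $\phi$ be the quantity averaged in $w_G(A)$, divided by $J$, with $\phi=0$ when $J=0$. Then $|\phi|\le1$, and $\phi$ depends only on which pairs of vertices have equal images. Also
$$w_G(A)=n^{1-|A|}\sum_{\text{gluings }\gamma}\mathbb E[\phi\mid\gamma\text{ is satisfied}].$$

Conditioned on $\gamma$, the components can be grown in turn, each after the first from its already placed gluing vertex. Run this process in the infinite $B$-regular tree instead, and let $X$ be the resulting subtree. Then apply a uniform immersion of $X$ into $G$. The composition has the required conditional law. This is because a uniform immersion of $X$ is the restriction of a uniformly grown covering map, and a covering map is bijective on the edges at every vertex.

The process in the infinite tree does not depend on $G$, and mapping to $G$ changes $\phi$ only if the immersion of $X$ is not injective. In that case, take a closest pair of vertices of $X$ with equal images. The path between them traces a cycle, of length $2\ell$ say. The path has at least $\ell$ input vertices, so $\ell\le a(A)$. There are at most $v(A)^2/2$ pairs, and the path of each pair is immersed uniformly.

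Put $r(A)=n^{1-|A|}g(A)v(A)^2$. Comparing both graphs with the infinite tree gives
$$|w_G(A)-w_{G'}(A)|\le\beta(A):=r(A)\sum_{\ell\le a(A)}\big(\kappa_\ell(G)+\kappa_\ell(G')\big).$$
For a singleton $A$, the same argument puts both weights within $\beta(A)$ of 1.

**Step 3: comparison.** Let $\Delta=\sum_A2^{|A|}\beta(A)$. We claim that
$$Q_G(\Gamma)\ge(1-2\Delta)\,Q_{G'}(\Gamma).\tag{8}$$
We may assume $\Delta\le1/2$, so that all singleton weights are at least $3/4$. For $x\in[0,1]$, put $w=(1-x)w_G+xw_{G'}$. These weights also satisfy (7). Let $Z(U)$ be the sum in (6), taken over partitions of $U\subseteq[c]$ with the weights $w$.

An induction on $|U|$, standard for polymer systems (Gruber & Kunz, 1971), shows that $Z(U)\ge Z(U-j)/2>0$ for $j\in U$. Indeed, $Z(U)=\sum_{j\in A\subseteq U}w(A)Z(U\setminus A)$, so (7) and the induction hypothesis give
$$\frac{Z(U)}{Z(U-j)}\ge\frac34-\sum_{t\ge2}2^{t-1}10^{1-t}=\frac12.$$
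It follows that
$$\Big|\frac{d}{dx}\ln Z([c])\Big|\le\sum_A\beta(A)\frac{Z([c]\setminus A)}{Z([c])}\le\Delta.$$
Hence $Q_G\ge\mathrm e^{-\Delta}Q_{G'}$, which proves (8).

**Step 4: averaging over the pattern.** Now draw $\Gamma$ under $\mu^{G'}$. For each input block $u$ that meets $S$, let $d_u\le B$ be the number of elements of $S$ in it, so that $\sum_ud_u=k$. Call two such blocks *linked* if they have a common neighbor in $\Gamma$.

Expose the placement $h$ of these blocks in $G'$ one block at a time. Each element of a new block $u'$ is uniform over at least $N/2$ edges. At most $d_uB$ of these edges link it to a given earlier block $u$. Exposing parents before children shows that a prescribed forest of links is present with probability at most $\prod_{uu'}2d_ud_{u'}/n$.

When $\Gamma$ is a forest, encode a pair $(A,\gamma)$ by a tree on the set $W$ of input vertices of $A$, as follows.

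- In each component, take a spanning tree of links.
- Assign every vertex to an input vertex that equals it or is adjacent to it. A pair in $\gamma$ then becomes an edge $uu'$, with one of at most $(d_u+1)(d_{u'}+1)\le4d_ud_{u'}$ labels identifying the pair.

Given $\Gamma$, this encoding is injective. Each gluing edge carries a factor $1/n$ in $r(A)$. So in expectation an edge $uu'$, summed over both kinds, has weight at most $6d_ud_{u'}/n$. Also $v(A)\le2\sum_{u\in W}d_u$. By (4),
$$\mathbb E\Big[\mathbf 1_{\text{good}}\sum_{a(A)=a}r(A)\Big]\le4\Big(\frac6n\Big)^{a-1}\sum_{|W|=a}\Big(\prod_{u\in W}d_u\Big)\Big(\sum_{u\in W}d_u\Big)^{a}\le4\Big(\frac6n\Big)^{a-1}\frac{k^a(aB)^a}{a!}\le n(17\theta)^a.$$
Since $|A|\le a(A)$ and $34\theta\le1/2$, summing over $a$ and using (5) gives
$$\mathbb E[\mathbf 1_{\text{good}}\Delta]\le\sum_\ell\big(c_\ell(G)+c_\ell(G')\big)\Big(\frac{272k}{N}\Big)^\ell.$$

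It remains to bound the probability that $\Gamma$ is not good. A component with more than $\log N$ input vertices contains a tree of links on $a=\lfloor\log N\rfloor+1$ blocks. By the same count, this has probability at most $n(17\theta)^a\le17\theta$.

For a given $2\ell$-cycle of $G'$ to appear in the pattern, each of its $\ell$ input vertices must receive a block that puts elements of $S$ on the cycle. This is impossible for $\ell>k$. Otherwise it has probability at most $(\sum_ud_u/B)^\ell/(n)_\ell\le(2k/N)^\ell$.

By (8), the $\ell_1$ distance between the two laws of $\pi(S)$ is at most $2\Pr[\text{not good}]+4\,\mathbb E[\mathbf 1_{\text{good}}\Delta]$. This is at most
$$34\theta+\sum_\ell\big(c_\ell(G)+c_\ell(G')\big)\Big(\frac{1100k}{N}\Big)^\ell.$$
Finally, average over $G$ and $G'=G_\sigma$, using convexity of the distance. By (2), the terms involving $G'$ sum to $O(\theta)$ when $\theta$ is below an absolute constant. For larger $\theta$ the theorem is trivial. $\square$

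*Proof of Corollary 4.3.* A round of IO SHUFFLE permutes the blocks uniformly and splits them into *gates* of $B$ blocks. It transposes each gate, shuffling every block before and after. A last block permutation follows the second round. The output law is therefore $\mathbb E\,\mu^G$ for the following random graph $G$.

Each gate has $B$ slots for intermediate blocks. A uniform matching joins the $n$ slots of the first round to the $n$ slots of the second. Each matched pair carries an independent uniform bijection from the input blocks of its first gate to the output blocks of its second gate. These bijections are the edges of $G$.

A uniform non-backtracking walk of length $2\ell$ in $G$ projects to a walk on the gates, which is independent of the bijections. Assume $\ell\le n/4$. If the walk traces a cycle, its projection revisits a gate. Until the first revisit, every step uses an unexposed slot, whose partner is uniform among at least $n/2$ slots. At most $2\ell B$ of these belong to visited gates. So a revisit has probability at most $8\ell^2B/n$.

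Condition on the projected walk and on the first $2\ell-1$ steps in $G$. To complete a cycle, the last step must use an unexposed value of its bijection and return to the start. If $j\le\min\{2\ell-1,B-1\}$ values of that bijection are exposed, this has probability at most $1/(B-j)\le(j+1)/B\le2\ell/B$.

Thus $\mathbb E\,\kappa_\ell(G)\le16\ell^3/n$, which also holds trivially for $\ell>n/4$. By (5), $\mathbb E\,c_\ell(G)\le8\ell^2B^{2\ell}$. Theorem 4.1 now gives error $O(kB^2/N)$. $\square$

## B. Omitted proofs from Section 5

*Proof of Lemma 5.1.* Trace each output element back to the input through the I/Os that carried it. This chain alternates reads and writes and has even length at least two. Call the element *direct* if the length is two, and let $x$ be the number of direct elements. An I/O lies in at most $B$ chains, so
$$BT\ge2x+4(N-x)=4N-2x.\tag{9}$$

Form a bipartite graph on the reads and writes, with one edge for each direct element. Repeatedly delete the edges of a cycle shorter than $2s$, until none remains. Let $Y$ be the number of deleted cycles. The remaining graph $H$ has girth at least $2s$ and at least $x-2sY$ edges.

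Replacing each I/O by the block it accesses turns a deleted cycle into a closed trail of $G_\pi$ on the same elements. Every closed trail contains a cycle, so $G_\pi$ has the $Y$ required cycles.

To bound $e(H)$, cut the execution into segments, in the manner of Hong & Kung (1981). End a segment as soon as at least $2M$ edges of $H$ have their read in it. A complete segment starts at most $3M$ edges, and the final incomplete segment starts fewer than $2M$.

A direct element stays in the cache from its read to its write. So at most $M$ of the edges started in a segment end after it, and a complete segment contains both ends of at least $M$ edges. Any $M$ of these edges span at least $2M/D_s(M)$ I/Os, by the definition of $D_s$. There are therefore at most $D_s(M)T/(2M)$ complete segments, and
$$x\le\tfrac32D_s(M)\,T+2M+2sY.$$
Substituting in (9) proves the lemma. $\square$

*Proof of Theorem 5.3.* The error is nondecreasing in $k$, so we may assume $k=o(N)$. Consider an execution with $T\le(4-2\delta)n$. Then
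$$(B+3D_{s+1}(M))\,T\le(1+\delta/4)(4-2\delta)N\le(4-\delta)N.$$
For $N\ge8M/\delta$, Lemma 5.1 with $s+1$ in place of $s$ gives at least $\delta N/(16s)$ edge-disjoint cycles of length at most $2s$. Each has at most $s$ input vertices, and each vertex lies on at most $B/2$ of them. A greedy choice therefore yields at least $\delta n/(8s^2)$ cycles with disjoint sets of input vertices.

Select every input block independently with probability $p=k/(2N)$, and let $S$ consist of the elements in the selected blocks. By the Chernoff bound, $|S|\le k$ with probability $1-o(1)$.

Under the given shuffle, the pattern of $S$ contains a cycle with probability at least
$$q-\exp\!\Big(-\frac{\delta np^s}{8s^2}\Big)=q-o(1).$$
Under the uniform shuffle, (2) bounds this probability by $\sum_{\ell\ge1}(9B^2p)^\ell=o(1)$.

So for some fixed $S$ with $|S|\le k$, the two probabilities differ by at least $q-o(1)$. Extend $S$ to a $k$-tuple. The $\ell_1$ error on that tuple is at least $2q-o(1)$. $\square$
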